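# Dense Seeds and the $k\log k$ Barrier in Non-Degenerate Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ matrix is *non-degenerate* if all its $k\times k$ minors are nonzero. Meka, Jain and Dhillon showed that one set of observed entries can determine all such matrices at once, through a cascade that starts from a fully observed $k\times k$ block. We prove an approximate converse that holds for every algorithm. Let $k$ be large and the dimensions polynomial in $k$. Then any pattern that determines all non-degenerate rank-$k$ matrices has either a column with $\Omega_\varepsilon(k\log k)$ observed entries, or a block of side $k^{1-\varepsilon}$ of which a $1-\varepsilon$ fraction is observed. Hence, for $n\times n$ matrices with $n^\varepsilon\le k\le n^{1-\varepsilon}$, uniform sampling needs $\Omega(nk\log n)$ entries to give this guarantee. We prove a matching information-theoretic upper bound. We also disprove the conjecture of Meka et al. that $O(k)$ edges per vertex suffice for cascading in preferential attachment graphs. When the graph grows from a single edge by independent draws, the threshold is $(2+o(1))k\log k$.

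## 1 Introduction

Low-rank matrix completion asks for an unknown matrix $M\in\mathbb R^{m\times n}$ of rank $k$, given its entries on a set $\Omega$. We regard $\Omega$ as the edge set of a bipartite *sampling graph* $G_\Omega$ on the rows and columns. Some restriction on $M$ is unavoidable, and Meka, Jain and Dhillon [17] use an algebraic one:

**A1** $M$ is *non-degenerate*: $M=XY^T$, where $X$ and $Y$ have $k$ columns and any $k$ rows of either are linearly independent.

Their algorithm, ICMC, fixes $k$ rows of $X$. It then solves for any row of $X$ or $Y$ whose vertex has $k$ solved, or *infected*, neighbours. Whether this cascade reaches every vertex depends only on the graph. When it does, the graph has the following property, and we call any graph with this property *$k$-universal*:

**A2** No two distinct non-degenerate matrices of rank $k$ agree on $\Omega$.

Meka et al. prove that the cascade from the $k$ rows of highest degree succeeds in Chung-Lu-Vu (CLV) graphs of density $p$, provided all expected degrees are at least $ck\log n/p^k$. They conjecture that $Ck$ edges per vertex suffice under preferential attachment.

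How far can these results be improved? Counting parameters and isolated vertices shows only that uniform sampling needs degree $\Omega(k+\log n)$. Moreover, a cascade cannot start without a copy of $K_{k,k}$, which looks like a weakness of this particular algorithm. We show that, when $n$ is polynomial in $k$, a weaker form of that requirement binds every algorithm until the degrees reach order $k\log k$.

Our contributions are as follows.

- **A lower bound for arbitrary graphs** (Theorem 3.4). For large $k$ and $n\le\exp(k^{\varepsilon/4})$, every $k$-universal graph has a column of degree $\Omega_\varepsilon(k\log^2k/\log m)$, or a block of side $k^{1-\varepsilon}$ and density $1-\varepsilon$.
- **The limit of the CLV theorem** (Corollary 4.1 and Theorem 4.2). Minimum expected degree $C(k\log 2k+\log n)$ makes a CLV graph $k$-universal, so uniqueness does not need the factor $p^{-k}$. For $n^\varepsilon\le k\le n^{1-\varepsilon}$, the remaining factor $k\log n$ cannot be improved.
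- **The conjecture is false** (Theorem 4.5 and Proposition 4.6). For preferential attachment grown from one edge by independent draws, the cascading threshold is $(2+o(1))k\log k$ as $k\to\infty$, even with the best seed. From any fixed initial graph and for any fixed $k\ge3$, the highest-degree seed fails with probability bounded away from zero.

The first two results concern the simultaneous guarantee A2: the ambiguous pair of matrices depends on $\Omega$. The upper bound proves uniqueness and does not give an efficient algorithm.

## 2 Previous Work and Preliminaries

Candès and Tao [6] proved an $\Omega(nk\log n)$ lower bound for incoherent matrices, and Hariri [13] recently matched it by nuclear norm minimization. The hard instances of [6] are block diagonal, and so violate A1.

For generic matrices, completability is studied in [16]. Pimentel-Alarcón, Boston and Nowak [19] show that, when $k\le m/6$ and $n\ge(k+1)(m-k)$, almost every matrix is determined by $O(k+\log m)$ random entries per column. The logarithmic factor thus comes from a set of measure zero. Our lower bound shows that excluding vanishing minors does not remove it. We know of no earlier lower bound for A2 beyond order $k+\log n$.

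Bhojanapalli and Jain [5] give simultaneous recovery on expanders under a strong incoherence assumption. Non-generic reconstruction from random distances is studied in [4, 18]. Kelner et al. [15] recover most rows and columns of a fixed matrix without incoherence, and Lemma 4.3 below is a simultaneous uniqueness statement of that type.

On preferential attachment graphs, Ebrahimi et al. [9] show that the $k$ oldest vertices infect a graph grown from a clique, and Abdullah and Fountoulakis [1] treat random seeds. Both keep $k$ fixed.

We borrow several ideas. Using colourings to build low-rank matrices with prescribed zeros goes back to Haemers [12]. Lemma 4.3 combines the sparse bases of Golovnev, Regev and Weinstein [11], their use with zero patterns in [2], and double sampling as in [14].

Logarithms are natural. Besides the Chernoff and Hoeffding bounds, we use three facts.

**F1** ([10], with König's theorem). If the nonzero entries of a matrix are algebraically independent, its rank is the least number of rows and columns that cover them.

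**F2** ([8]). Throw balls independently into bins. If each event $E_c$ is an increasing function of the set of balls in bin $c$, then $\Pr[\bigcap_cE_c]\le\prod_c\Pr[E_c]$.

**F3** ([20]). A list of $N$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{N\Delta+v}{v}$ zero patterns.

A graph with a column of degree less than $k$ is never $k$-universal. One can slightly perturb that column's row of $Y$ orthogonally to its neighbours' rows of $X$.

### 2.1 Random Graph Models

The CLV model [7] has row weights $p_i$ and column weights $q_j$, with $\sum p_i=\sum q_j=w$ and $p_iq_j\le w$. Each edge $(i,j)$ appears independently with probability $p_iq_j/w$, so the weights are the expected degrees. Constant weights give the Erdős-Rényi model.

Meka et al. do not specify their bipartite version of preferential attachment [3]. We use the following one, denoted $\mathrm{PA}(n,d)$, in which both of their parameters $k_1,k_2$ equal $d$. The vertices are $0,1,\dots,2n-1$, with even vertices as rows and odd vertices as columns. Vertices $0$ and $1$ are joined by an edge of multiplicity $d$. At time $t\ge1$, vertex $t+1$ makes $d$ independent draws among the earlier vertices of the other side and is joined to each vertex drawn. A vertex of degree $z$, counted with multiplicity, is drawn with probability $z/(dt)$.

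The set $\Omega$ consists of the adjacent pairs, since a repeated entry gives no new equation. Proposition 4.6 treats other conventions.

## 3 Ambiguous Completions from Colourings

We seek a nonzero matrix that vanishes on $\Omega$ and is a difference of two non-degenerate matrices. The key observation is that such a difference can itself be very degenerate. One factor may have small rank on $k$ rows, provided the other compensates.

**Lemma 3.1** *Let $0\le a\le r\le k\le\min(m,n)$, $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{n\times r}$. Suppose any $k$ rows of $P$ have rank at least $a$, and any $k$ rows of $Q$ have rank at least $r-a$. Then $PQ^T$ is a difference of two non-degenerate matrices of rank $k$.*

**Proof** For invertible $R$, write $PR=[P_1\ P_2]$ and $QR^{-T}=[Q_1\ Q_2]$, where $P_1$ and $Q_1$ have $a$ columns. We require that any $k$ rows of $P_1$, and any $k$ rows of $Q_2$, have full column rank. Each of these finitely many conditions holds outside the zero set of a nonzero rational function of $R$. Hence some $R$ satisfies them all.

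Let $W,Z,X_0,Y_0$ be matrices of variables, with $k-r$ columns in $X_0$ and $Y_0$. Put

$$X=[P_1,\ W+P_2,\ X_0],\qquad Y=[Z+Q_1,\ Q_2,\ Y_0],$$
$$X'=[P_1,\ W,\ X_0],\qquad Y'=[Z,\ Q_2,\ Y_0].$$

Then $XY^T-X'Y'^T=P_1Q_1^T+P_2Q_2^T=PQ^T$. In each $k\times k$ submatrix of the four factors, the fixed columns are independent and the other columns are free. Every such minor is therefore a nonzero polynomial, and a generic assignment makes them all nonzero. $\square$

To find $P$ and $Q$, put $r=\lfloor k/2\rfloor$ and give each row a set of colours from $[r]$. A column *sees* a colour if one of its neighbours carries it.

**Definition 3.2** *The colouring is separating if, for some $1\le a<r$:*

*(C1) any $r$ rows together carry more than $a$ colours;*

*(C2) any $r$ columns see fewer than $a$ colours in common.*

**Theorem 3.3** *If $k\le\min(m,n)$ and $G_\Omega$ has a separating colouring, then two non-degenerate matrices of rank $k$ agree on $\Omega$ but agree on no $k\times k$ submatrix.*

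**Proof** Let $P_{ic}\ne0$ exactly when row $i$ carries colour $c$. Let $Q_{jc}\ne0$ exactly when column $j$ does not see $c$. Take the nonzero entries algebraically independent. Then $PQ^T$ vanishes on $\Omega$.

Suppose $k$ rows of $P$ have rank at most $a$. By F1, at least $k-a\ge r$ of them are supported on a common set of $a$ colours, contrary to (C1).

Suppose $k$ rows of $Q$ have rank at most $r-a$. Then at least $r$ of them are supported on a common set of $r-a$ colours. The corresponding columns all see the other $a$ colours, contrary to (C2).

So Lemma 3.1 applies. By Sylvester's inequality, each $k\times k$ submatrix of $PQ^T$ has rank at least $(a+1)+(r-a+1)-r>0$. $\square$

The lower bound is now a question about graphs. Define an *$\varepsilon$-block* to be a set $A$ of rows and a set $B$ of columns, each of size at least $k^{1-\varepsilon}$, such that every row in $A$ has at least $(1-\varepsilon)|B|$ neighbours in $B$. At low degree, such blocks are the only obstacle to a separating colouring.

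**Theorem 3.4** *For every $\varepsilon\in(0,1/2]$ there are $c(\varepsilon)>0$ and $k_0(\varepsilon)$ such that the following holds. Let $k\ge k_0$, $m\ge k$ and $k\le n\le\exp(k^{\varepsilon/4})$. Suppose $G_\Omega$ has no $\varepsilon$-block and every column has degree at most*

$$d=c(\varepsilon)\,\frac{k\log^2k}{\log m}.$$

*Then $G_\Omega$ is not $k$-universal.*

**Proof** Put $\theta=1/\log(1/\varepsilon)$, $\beta=\varepsilon\theta/8\le\varepsilon/5$ and $c(\varepsilon)=\beta^2/72$. The case $d<k$ was settled in Section 2, so we may assume $\log m\le\log^2k$. Set

$$L=k^\beta,\quad a=\lfloor r/L\rfloor,\quad h=\lfloor a/\log n\rfloor,\quad s=k^{1-\varepsilon},\quad t=\left\lceil\frac{2\log m}{\log L}\right\rceil .$$

For large $k$ we have $k^{1-\varepsilon/2}\le h\le r$ and $t\le3\log m/(\beta\log k)$.

Let each row draw $t$ colours independently and uniformly. Condition (C1) fails with probability at most $m^r2^r(a/r)^{tr}\le(2/m)^r<1/2$.

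For (C2), fix a set $J$ of $h$ columns and one colour. We claim that

$$\Pr[\text{every column of }J\text{ sees this colour}]\le2L^{-3}.\tag{3.1}$$

Rows carry the colour independently with probability $1-e^{-\tau}$, where $\tau=-t\log(1-1/r)\le6t/k$. So we may generate the rows that carry it by drawing $N$ independent uniform rows, with $N$ Poisson of mean $\tau m$.

Reveal these rows one at a time, and call a column of $J$ *live* until one of its neighbours appears. A step is *active* if it begins with at least $s$ live columns. At an active step, let $f_i$ be the fraction of live columns adjacent to row $i$. The degree bound gives $\sum_if_i\le d$.

Call row $i$ *heavy* if $f_i\ge1-\varepsilon$. As there is no $\varepsilon$-block, fewer than $s$ rows are heavy. So some active step draws a heavy row with probability at most

$$\mathsf E[N]\,s/m=\tau s\le6tk^{-\varepsilon}\le L^{-3}.$$

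Let $\Phi$ be the product of $(1-f_i)^{-\theta}$ over the active steps at which the drawn row $i$ is not heavy. Since $\varepsilon^{-\theta}=e$, convexity gives $(1-f)^{-\theta}\le1+4f$ on $[0,1-\varepsilon]$. Each step therefore contributes a factor of conditional mean at most $1+4d/m$, and

$$\mathsf E[\Phi]\le\mathsf E[(1+4d/m)^N]=e^{4d\tau}\le L.$$

Suppose no column survives and no active step draws a heavy row. Then the product telescopes, giving $\Phi\ge(h/s)^\theta\ge k^{\varepsilon\theta/2}=L^4$. By Markov's inequality this has probability at most $L^{-3}$, which proves (3.1).

By F2, all columns of $J$ see $a$ prescribed colours with probability at most $(2L^{-3})^a$. Since $n^h\le e^a$ and $r/a\le2L$, condition (C2) fails with probability at most

$$n^h\binom ra(2L^{-3})^a\le(4e^2/L^2)^a<1/2.$$

A separating colouring exists, and Theorem 3.3 completes the proof. $\square$

**Remark:** The hypothesis on blocks cannot be dropped. The square band $|i-j|\le k$ has degrees at most $2k+1$ and cascades completely. On the other hand, good expansion rules blocks out. By the expander mixing lemma, a regular graph of density at most $1/2$ with second singular value at most $k^{2/3}$ has no $\frac14$-block for large $k$. So for $n$ polynomial in $k$, even Ramanujan graphs of density at most $1/2$ need degree $\Omega(k\log k)$.

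## 4 Thresholds in Random Graphs

### 4.1 The Chung-Lu-Vu Model

**Corollary 4.1** *For every $p_0<1$ there is $c>0$ such that the following holds. If $2\le k\le n$, $p\le p_0$ and $np\le ck\log^2k/\log n$, then the $n\times n$ Erdős-Rényi graph of density $p$ is $k$-universal with probability $o(1)$ as $n\to\infty$.*

**Proof** Take $\varepsilon=(1-p_0)/2$ and $c=c(\varepsilon)/2$. If $np\le k/2$, each column independently has degree less than $k$ with probability at least $1/2$, and we are done.

Otherwise $\log n\le\log^2k$, and the Chernoff bound gives the degree hypothesis of Theorem 3.4 with high probability. By averaging, an $\varepsilon$-block contains a square of side $s=\lceil k^{1-\varepsilon}\rceil$ and density at least $1-\varepsilon\ge p+\varepsilon$. Such a square exists with probability at most $n^{2s}e^{-2\varepsilon^2s^2}=o(1)$. $\square$

For example, for large $n$, a random 99% of the entries does not determine all non-degenerate matrices of rank $\lfloor n/1000\rfloor$. We next prove an upper bound, valid for all CLV weights, that matches the corollary when $n^\varepsilon\le k\le n^{1-\varepsilon}$.

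**Theorem 4.2** *For every $\gamma>0$ there is $C(\gamma)$ such that the following holds. Consider a CLV graph with $m\le n$ and all weights at least $\delta\ge C(\gamma)(k\log2k+\log n)$. With probability at least $1-n^{-\gamma}$, no non-degenerate matrix of rank $k$ agrees on $\Omega$ with another matrix of rank at most $k$.*

The following lemma takes the place of the seed block.

**Lemma 4.3** *Under these hypotheses, with probability at least $1-n^{-\gamma}/2$, every matrix $D$ of rank at most $2k$ that vanishes on $\Omega$ also vanishes on a rectangle $A\times B$ whose sides each have weight at least $0.9w$.*

**Proof** Put $\lambda=20k$. We have $\lambda\le\delta\le n$ and $w\ge\delta n$.

*Trimming.* Repeatedly delete a nonempty set of rows, or of columns, whose deletion lowers the rank by at least $\lambda/w$ times its weight. The total weight deleted is at most $2kw/\lambda=w/10$. Let $E$ be the matrix that remains, padded with zeros, and let $\rho$ be its rank. If $\rho=0$ we have our rectangle, so suppose $\rho\ge1$. By construction,

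$$\text{deleting rows, or columns, of weight }x\text{ lowers the rank of }E\text{ by at most }\lambda x/w.\tag{4.1}$$

*Sparse bases.* For a set $F$ of positions, write $\pi(F)=\sum_{(i,j)\in F}p_iq_j/w$. Put $W=\pi(\operatorname{supp}E)$ and $v=\lfloor\lambda W/\delta\rfloor$. Let $h_i$ be the total weight of the columns in the support of row $i$.

Choose a row basis $I$ greedily, in increasing order of $h_i$. The number of basis rows with $h_i>x$ equals the rank lost by deleting all rows with $h_i>x$. Applying (4.1) and integrating over $x$ gives

$$\sum_{i\in I}h_i\le\frac\lambda w\sum_ip_ih_i=\lambda W.$$

So the basis has at most $v$ nonzero entries. The same holds for some column basis $J$.

Deleting the columns that support a nonzero row lowers the rank, so $h_i\ge w/\lambda$ for $i\in I$. Since $w/(\lambda\delta)\ge1$, it follows that

$$v\ge\frac{\rho w}{2\lambda\delta}\ge\frac{\rho n}{2\lambda}.\tag{4.2}$$

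*Counting.* We have $E=PZ^{-1}Q$, where $P=E[:,J]$, $Z=E[I,J]$ and $Q=E[I,:]$. Fix $\rho$ and $v$ satisfying (4.2), and put $W_0=v\delta/\lambda\ge8$. Consider all matrices $P\operatorname{adj}(Z)Q$ whose three factors have these shapes and at most $3v$ nonzero entries in total. Let $\mathcal F$ be the family of their supports $F$ with $\pi(F)\ge W_0$. The support of $E$ belongs to such a family and misses $\Omega$.

Once the nonzero positions of the factors are chosen, each entry of the product is a polynomial of degree at most $2\rho$ in at most $3v$ variables. By F3 and (4.2), the number of distinct intersections of members of $\mathcal F$ with any given set of at most $4w$ positions is at most

$$\binom{3\rho n+3v}{3v}\binom{8\rho w+3v}{3v}\le\bigl(e^2(1+2\lambda)(1+6\lambda\delta)\bigr)^{3v}\le\delta^{15v}.$$

*Double sampling.* Let $\Omega'$ be an independent copy of $\Omega$. If $\Omega$ misses some $F\in\mathcal F$, then Chebyshev's inequality gives $|F\cap\Omega'|\ge W_0/2$ with conditional probability at least $1/2$. We may assume $W_0\le w$, as otherwise $\mathcal F$ is empty. Hence

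$$\Pr[|\Omega\cup\Omega'|>4w]\le e^{-2w/3}\le2^{-W_0/2}.$$

Given the union and intersection of $\Omega$ and $\Omega'$, each position of their symmetric difference is assigned to one of them by an independent fair coin. A fixed set of at least $W_0/2$ positions in the union thus misses $\Omega$ with probability at most $2^{-W_0/2}$. For large $C(\gamma)$ we obtain

$$\Pr[\Omega\text{ misses a member of }\mathcal F]\le4\delta^{15v}2^{-v\delta/(2\lambda)}\le\delta^{-(2\gamma+4)v}.$$

Sum over $\rho\le2k$ and $v\ge n/(2\lambda)$, and use $\delta^{n/\lambda}\ge\lambda^{n/\lambda}\ge n$. The total is at most $4kn^{-\gamma-2}\le n^{-\gamma}/2$. $\square$

**Proof of Theorem 4.2** We first show that every rectangle as in Lemma 4.3 starts a complete cascade. If one does not, let $S$ and $T$ be the rows and columns left uninfected, and put $s=\max(|S|,|T|)\ge1$. Both sets have weight at most $w/10$. Each vertex of the larger set has fewer than $k$ neighbours outside $S\cup T$, although its expected number is at least $0.9\delta$. For fixed $S,T$ these $s$ events are independent. By the Chernoff bound, the failure probability is at most

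$$\sum_{s\ge1}(n+1)^{2s}e^{-s\delta/9}\le n^{-\gamma}/2.$$

Now let $M=XY^T$ be non-degenerate, and let $M'=X'Y'^T$ agree with it on $\Omega$, where all factors have $k$ columns. By Lemma 4.3 they agree on a rectangle $A\times B$ with sides of weight at least $0.9w$. No weight exceeds $w/\delta$, so $|A|,|B|\ge0.9\delta\ge k$. The common submatrix therefore has rank $k$, and after a change of basis $X'=X$ on $A$ and $Y'=Y$ on $B$.

As in [17], a vertex with $k$ infected neighbours has its row of $X$ or $Y$ fixed by $k$ independent equations. The cascade thus gives $X'=X$ and $Y'=Y$. $\square$

### 4.2 Preferential Attachment

Conjectures 4.3 and 4.4 of [17] assert that, with $Ck$ edges per vertex, the $k$ rows of highest degree start a complete cascade with high probability, so that ICMC recovers $M$. In a graph without $K_{k,k}$, however, any $k$ rows infect fewer than $k$ columns and then no further row. We show that preferential attachment needs a further logarithmic factor to create this subgraph. We begin with a concentration bound for degrees.

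**Lemma 4.4** *Let $Z_0=z$. Suppose that, given the past, $Z_{\ell+1}-Z_\ell$ is binomial with mean $\alpha_\ell Z_\ell$, where $\alpha_\ell\ge0$ is determined by the past. Put $g_\ell=\prod_{j<\ell}(1+\alpha_j)$. Then for $x>0$,*

$$\Pr\Bigl[\sup_\ell|Z_\ell/g_\ell-z|>x\Bigr]\le2\exp\left(-\frac{x^2}{4(z+x)}\right).$$

**Proof** Put $Y_\ell=Z_\ell/g_\ell$. For $|\mu|\le1$, the conditional mean of $e^{\mu(Y_{\ell+1}-Y_\ell)}$ is at most

$$\exp(\mu^2\alpha_\ell Z_\ell/g_{\ell+1}^2)\le\exp\bigl(\mu^2Y_\ell(g_\ell^{-1}-g_{\ell+1}^{-1})\bigr).$$

Until $|Y_\ell-z|$ first exceeds $x$, these exponents sum to at most $\mu^2(z+x)$. Stop the resulting exponential supermartingale at that time, and take $\mu=\pm x/(2(z+x))$. $\square$

In $\mathrm{PA}(n,d)$, vertex $i\ge1$ starts with degree $d$ and can be drawn at times $t=i,i+2,\dots$, with $\alpha=1/t$. Vertex $0$ evolves like vertex $2$, and we read $i=2$ for it below. The inequalities $\frac{u+2}{u}\le(1+\frac1u)^2\le\frac{u+1}{u-1}$ show that at time $t$,

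$$\sqrt{t/i}\le g\le\sqrt{t/(i-1)}.$$

For $i=1$ the upper bound is replaced by $\sqrt{2t}$.

Fix $\xi\in(0,1)$, and let $d\ge k$ and $k\le N\le3k$. Call vertices $i\le N$ *old* and the others *young*. With probability $1-o(1)$ as $k\to\infty$, at all times $t$ when $i$ can be drawn,

$$(1-\xi)d\sqrt{t/i}\le\deg i\le3d\sqrt t\quad(i\text{ old}),\qquad\deg i\le(1+\xi)d\sqrt{t/N}\quad(i\text{ young}).\tag{4.3}$$

Indeed, an old vertex fails with probability at most $2e^{-\xi^2d/8}$. For a young vertex, apply the lemma with $z+x=y_i=(1+\xi)d\sqrt{(i-1)/N}$ to get the bound $2e^{-\xi^2y_i/16}$. These bounds sum to $o(1)$.

**Theorem 4.5** *Fix $\varepsilon\in(0,1)$. The following hold for $\mathrm{PA}(n,d)$ with probability $1-o(1)$ as $k\to\infty$, uniformly in $n\ge2k$.*

*(a) If $d\le(2-\varepsilon)k\log k$, the graph contains no $K_{k,k}$. Whichever $k$ rows it starts from, ICMC computes no further row of $X$.*

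*(b) If $d\ge(2+\varepsilon)k\log k$, the $k$ rows of highest degree start a complete cascade. Here degrees are counted with multiplicity.*

**Proof** Put $\eta=\varepsilon/20$.

(a) The last vertex of a $K_{k,k}$ has $k$ earlier neighbours, so we may assume $d\ge k$. Use (4.3) with $\xi=\eta$ and $N=\lceil2(1-\eta)k\rceil$, and put $b=\lfloor\eta k/3\rfloor$. Each side has at most $(1-\eta)k+2$ old vertices, so any $K_{k,k}$ contains a $K_{2b,2b}$ on young vertices.

Condition on a history up to time $t>N$ that satisfies (4.3). A draw picks a given young vertex with probability at most

$$\pi_t=\frac{1+\eta}{\sqrt{tN}}\le\frac{1+\varepsilon/5}{2k}.$$

By F2, vertex $t+1$ is adjacent to $b$ prescribed earlier young vertices with probability at most

$$\bigl(1-(1-\pi_t)^d\bigr)^b\le t^{-5}.\tag{4.4}$$

To check this for $t\le k^{10}$, note that $(1-\pi_t)^d\ge k^{-1+\varepsilon/4}$, so the left side is $\exp(-\Omega(k^{\varepsilon/4}))$. For $t>k^{10}$, the left side is at most $(d\pi_t)^b\le t^{-b/4}$.

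Let $t_1+1<\dots<t_b+1$ be the last $b$ vertices of a young $K_{2b,2b}$. Each is adjacent to at least $b$ of the first $3b$ vertices, which can be chosen in at most $t_1^{3b}\le\prod_lt_l^3$ ways. Apply (4.4) successively. The probability that (4.3) holds and such a subgraph exists is at most

$$\sum_{t_1,\dots,t_b>N}\ \prod_lt_l^{-2}\le N^{-b}=o(1).$$

(b) Use (4.3) with $\xi=\eta/10$ and $N=\lceil2(1+\eta)k\rceil$. Since $(1-\xi)\sqrt{1+\eta}>1+\xi$, each of the first $k$ rows always has larger degree than every young row. So the seed consists of old rows.

While (4.3) holds, a given old row and old column are non-adjacent with probability at most $e^{-(1-\xi)d/N}\le k^{-1-\varepsilon/4}$. By Markov's inequality, with high probability there are only $o(k)$ such pairs. Then at least $k$ old columns are adjacent to all old rows, and vice versa. The seed therefore infects all old vertices.

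It remains to show that every young vertex $t+1$ has $k$ distinct earlier neighbours. It chooses among at least $t/2$ vertices, each of degree at least $d$. Until it has $k$ neighbours, each draw finds a new one with probability at least $1/2-k/t\ge\eta/4$. So it fails with probability at most $e^{-\eta d/32}\le e^{-k}$, which suffices for all $t\le k^{10}$.

For $t>k^{10}$, (4.3) shows that each such draw repeats a neighbour with probability at most $3k/\sqrt t\le t^{-1/3}$. Failure requires at least $d/2$ repeats, and so has probability at most $2^dt^{-d/6}\le t^{-2}$. These bounds sum to $o(1)$. $\square$

For any constant $C$, part (a) with $d=\lceil Ck\rceil$ and $k$ large refutes both conjectures in this model. Part (a) does depend on the initial graph, since one could plant a $K_{k,k}$ there. Planting still does not make the highest-degree seed succeed with probability tending to one.

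**Proposition 4.6** *Fix $k\ge3$ and $d$, and start the process from any fixed bipartite graph without isolated vertices. Repeated draws may be either kept or redrawn; in the latter case assume each side starts with at least $d$ vertices. Then there is $\kappa>0$ such that, for all large $n$, the $k$ rows of highest degree have no common neighbour with probability at least $\kappa$.*

**Proof** Measure time by $t=(\text{number of edges})/d$. Let $T$ be a large time at which a column is about to arrive, and put $D=\lfloor T^{1/4}\rfloor$. Asymptotics refer to $T\to\infty$, with constants depending on $k$, $d$ and the initial graph.

Mark $k$ rows born between times $T/4$ and $T/2$, more than $10d$ steps apart. The following history up to time $T$ has positive probability. Each newcomer joins the $d$ newest vertices of the other side, once that many exist. The exceptions are $kD$ columns born after $3T/4$, each of which replaces one choice by a marked row, with $D$ columns for each marked row. The marked rows then have disjoint neighbourhoods and degree $D+2d$, while all other rows have degree $O(1)$. Condition on this history.

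From then on, Lemma 4.4 applies to each row under either convention, with $\alpha=(1+O(\Delta_t/t))/t$ as long as the maximum row degree $\Delta_t$ is at most $t/2$. For each row, start the lemma at time $i$, the later of $T$ and its birth time. With probability $1-o(1)$, the ratio $Z/g$ stays in $[0.9D,1.1D]$ for all marked rows, and below $\frac D2\sqrt{i/T}$ for all other rows.

On this event, induction on $t$ gives $\Delta_t\le2D\sqrt{t/T}$ and $g=(1+o(1))\sqrt{t/i}$, because the accumulated error is $O(\sum_{t\ge T}\Delta_t/t^2)=O(D/T)$. So the marked rows keep the $k$ highest degrees forever. While these bounds hold, some later column joins three marked rows with probability

$$O\Bigl(\sum_{t\ge T}\bigl(D/\sqrt{tT}\bigr)^3\Bigr)=o(1).$$

Fixing one sufficiently large $T$ proves the claim. $\square$

**Remark:** Our bounds for uniform sampling do not meet at all ranks. When $k=n^{o(1)}$, the degree needed for $k$-universality lies between orders $k+\log n+k\log^2k/\log n$ and $k\log2k+\log n$. We expect the lower bound to be correct, but have not proved it.
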